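\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\EA}{\mathbb E_{\mathrm{AI}}}
\newcommand{\EH}{\mathbb E_{\mathrm{Hum}}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pA}{\pi^{\mathrm{AI}}}
\newcommand{\pH}{\pi^{\mathrm{Hum}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}
\title{\bf\Large Minimax Suboptimality Rates for Alignment\\ with Biased AI Feedback}
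\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preference labels from a language-model judge are cheap but biased, and a small human-labeled sample can be used to correct them. For this setting, \citet{xia2026} bounded the suboptimality gap of Debiased Direct Preference Optimization (DB-DPO) by fourth-root terms in the two sample sizes. We show that DB-DPO can indeed be this slow, and that a tuning-free, one-parameter update of its output attains square-root terms under the same assumptions. We then determine the minimax gap over reward classes of given Rademacher complexity. The upper and lower bounds agree up to constants, jointly in both sample sizes, the complexity, the judge's disagreement rate and bias, the density-ratio error, and the KL coefficient. The optimal rate tends to zero even when the density ratio is estimated inconsistently, and it can be attained without knowing the density-ratio error.
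\end{abstract}

\noindent{\it Keywords:} Preference learning; LLM-as-a-Judge; Minimax rates; Targeted estimation; Balancing weights.

\section{Introduction}

Large language models are usually aligned by training on pairwise comparisons of their responses \citep{christiano2017,ouyang2022}. The target is a policy that earns high reward while staying close to a reference policy in Kullback--Leibler (KL) divergence. Under the Bradley--Terry (BT) model \citep{bradley1952}, \emph{Direct Preference Optimization} (DPO; \citealp{rafailov2023}) estimates this policy by logistic regression. Because human comparisons are costly, many labels now come from another language model, whose judgments can depart systematically from human ones \citep{zheng2023}.

A natural remedy is to estimate the judge's error on a human-labeled sample and subtract it, as in augmented weighting \citep{robins1994} and prediction-powered inference \citep{angelopoulos2023}. \citet{xia2026} apply this idea to $N$ AI-labeled and $n$ human-labeled pairs whose responses come from different generators. Their Theorem~1 bounds the difference in expected reward between the target policy and their DB-DPO estimator by
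\begin{equation}\label{eq:old}
O_p\bigg[\frac1{\beta\epsilon}\bigg\{\Big(\frac vN\Big)^{1/4}+\Big(\frac{v\nu}n\Big)^{1/4}+\nu^{1/2}e\bigg\}\bigg].
\end{equation}
Here $\beta$ is the KL coefficient, $\epsilon$ a coverage constant, $v$ a Rademacher complexity index, $\nu$ the AI--human disagreement rate, and $e$ the $L^2$ error of an estimated density ratio. Their Corollary~1 gives square-root terms under additional local complexity conditions, which they verify for linear heads on frozen networks. They give no lower bound for this gap.

Several other recent results are close. \citet{pham2026} obtain fast rates for the logits of a debiased DPO estimator over VC-subgraph classes. \citet{xu2025} study doubly robust preference optimization, \citet{du2026} study active design with biased judges, and \citet{wills2026} bound the excess logistic risk of DPO through Rademacher complexity. With a single source of labels, the KL-\emph{regularized} regret is quadratic in the reward error \citep{zhao2024} and becomes linear under weak regularization \citep{ji2026}. The gap in \eqref{eq:old} is a different quantity, which is first order in the reward error even under strong regularization. To our knowledge its optimal rate under biased AI feedback has not been determined.

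Our tools have statistical precedents. Removing a first-order error by moving along one direction is the idea of targeted estimation \citep{vanderlaan2006}, and we use sample splitting as in \citet{chernozhukov2018}. Debiased estimators of the \emph{value} of a softmax policy are developed by \citet{whitehouse2025} and \citet{vanderlaan2025}; here we must output a policy. Choosing weights to balance a function class follows minimax linear estimation \citep{hirshberg2021}. We treat the fitted density ratio as a black box, as in the structure-agnostic theory of \citet{balakrishnan2023}, \citet{jin2024} and \citet{bonvini2024}, and we take the worst case over classes within a complexity budget, as in \citet{gu2026}. Our lower bounds use second-moment calculations for mixtures \citep{ingster2003} and correlated perturbations of the design and the regression function \citep{robins2009}.

The question we address is: \emph{How small can the suboptimality gap be made from biased AI labels, few human labels, and an imperfect density ratio?} Our contributions are as follows.
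\begin{itemize}
\item We introduce \emph{Targeted DB-DPO} (TDB-DPO), which fits one scalar on held-out data. Under the assumptions of \eqref{eq:old}, it replaces both fourth roots by square roots. No local complexity condition is needed, and the bound does not diverge as $\beta\to0$.
\item We prove that the fourth roots cannot be removed for DB-DPO itself.
\item We find the minimax rate jointly in $n,N,v,\nu,e,\beta$ and the judge's bias, with no logarithmic slack. It requires four different corrections in different regimes, and it can be polynomially smaller than the usual product of nuisance errors.
\item We extend the results to unknown density-ratio error, infinite response spaces, and fixed-policy evaluation.
\end{itemize}

Section~\ref{sec:prelim} describes the data and the loss, Section~\ref{sec:method} the estimators, and Section~\ref{sec:theory} the theory. Section~\ref{sec:conclusion} concludes. All proofs are in the supplement.

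\section{Preliminaries}\label{sec:prelim}

\subsection{Preference Data}

We use the sampling model of \citet{xia2026}. A comparison is $U=(X,Y^{(1)},Y^{(2)})$, where $X\sim\mathbb P_X$ is a prompt and the responses are conditionally independent draws from a generation policy. The human label $Z\in\{0,1\}$ and the AI label $\hat Z\in\{0,1\}$ indicate a preference for the first response. Their conditional means are $g(U)$ and $\tilde g(U)$, and they may be dependent given $U$.

The AI sample consists of $N$ i.i.d.\ copies of $(U,\hat Z)$ with a known generation policy $\pA$. The independent human sample consists of $n$ i.i.d.\ copies of $(U,Z,\hat Z)$ with an unknown generation policy $\pH$. Expectations under the two laws are $\EA$ and $\EH$. The density ratio between the comparison laws is
\[
w(U)=\prod_{j=1}^2\frac{\pA(Y^{(j)}\mid X)}{\pH(Y^{(j)}\mid X)}.
\]
We are given an estimate $\hat w\ge0$. The judge and $\hat w$ are fitted on separate data and are treated as fixed.

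\subsection{Preference-Based Alignment}

For a reward $r$, define
\[
\Delta_r(U)=r(X,Y^{(1)})-r(X,Y^{(2)}),\qquad
\pi_r(y\mid x)\propto\pref(y\mid x)\exp\{r(x,y)/\beta\}.
\]
The BT model states that $g=\sigma(\Delta_{r^*})$, where $\sigma$ is the logistic function. Let $J(\pi)=\E_{X,\,Y\sim\pi(\cdot\mid X)}r^*(X,Y)$. The target $\pi^*=\pi_{r^*}$ maximizes $J(\pi)-\beta\KL(\pi\|\pref)$, where KL divergences between policies are averaged over prompts. We study
\[
\Gap(\pi)=|J(\pi^*)-J(\pi)|,\qquad \Reg(\pi)=\beta\KL(\pi\|\pi^*).
\]
The first is the suboptimality gap bounded in \eqref{eq:old}, and the second is the regret in the regularized objective. A policy far from $\pi^*$ can have a small gap by cancellation, so our main upper bounds control both.

A policy class is written as $\Pi=\{\pi_r:r\in\cR\}$. With $\Lambda(t)=\log\{1+\exp(t)\}$, the DPO loss of $\pi_r$ at label $z$ is $\ell_r(U,z)=\Lambda\{\Delta_r(U)\}-z\Delta_r(U)$. Its population version is
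\[
L(r)=\EA\Lambda(\Delta_r)-T(\Delta_r),\qquad T(h):=\EA(hg).
\]
Human preferences enter only through the linear functional $T$.

\section{Targeting Framework for Preference Alignment}\label{sec:method}

We split each sample into two folds of nearly equal size. The symbols $\E_N$ and $\E_n$ denote averages over the AI and human observations of the fold in use.

\subsection{Targeted Debiased Direct Preference Optimization}

The residual-corrected estimator of $T$ is
\[
\hat T_1(h)=\E_N(h\hat Z)+\E_n\{\hat wh(Z-\hat Z)\}.
\]
DB-DPO minimizes $\hat L_1(r)=\E_N\Lambda(\Delta_r)-\hat T_1(\Delta_r)$ over $\cR$. We write $\hat\pi_{\mathrm{DB}}$ for the resulting policy when the full samples are used.

The gap of a fitted policy $\pi_r$ depends, to first order, on only one component of the reward error. The relevant direction is
\[
\psi_r(x,y)=\frac{\pi_r(y\mid x)}{\pA(y\mid x)}\bigg[\log\frac{\pi_r(y\mid x)}{\pref(y\mid x)}-\KL\{\pi_r(\cdot\mid x)\|\pref(\cdot\mid x)\}\bigg].
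\]
Algorithm~\ref{alg:tdb} estimates this component and removes it. Restricting the step to $[-\beta,\beta]$ keeps the update stable when $\psi_r$ is nearly zero. The output lies in a one-parameter extension of $\Pi$.

\begin{algorithm}[ht]
\caption{Targeted DB-DPO (TDB-DPO)}\label{alg:tdb}
\begin{algorithmic}[1]
\Require The two samples, $\cR$, $\pref$, $\pA$, $\hat w$, $\beta$.
\State On the first fold, compute $\hat r\in\arg\min_{r\in\cR}\hat L_1(r)$.
\State Set $A=\Delta_{\psi_{\hat r}}$, $\hat g=\sigma(\Delta_{\hat r})$ and $\hat h=A/\{\hat g(1-\hat g)\}$.
\State On the second fold, compute $\hat\theta=\hat T_1(\hat h)-\E_N(\hat h\hat g)$ and $\hat S=\E_NA^2$.
\State Compute $\hat t\in\arg\min_{|t|\le\beta}(t^2\hat S/2-t\hat\theta)$.
\State \Return the policy $\pi_s$ with $s=\hat r+\hat t\psi_{\hat r}$.
\end{algorithmic}
\end{algorithm}

\subsection{Alternative Corrections}

The correction $\hat T_1$ is not always the best one. We also use
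\[
\hat T_0(h)=\E_N(h\hat Z),\qquad
\hat T_2(h)=\E_N(h\hat g)+\E_n\{\hat wh(Z-\hat g)\},\qquad
\hat T_3(h)=\E_n(\hat\gamma hZ).
\]
The first trusts the judge, and the second replaces the judge by the first-fold fit. The third discards $\hat w$. For a class $\mathcal H$ of test functions, its weights $\hat\gamma$, one for each human observation, minimize the convex criterion
\begin{equation}\label{eq:balance}
\mathcal I(\gamma)+\sqrt{v/n}\,(\E_n|\gamma|^\delta)^{1/\delta},\qquad
\mathcal I(\gamma)=\sup_{h\in\mathcal H,\,r\in\cR}\big|\E_n\{\gamma h\sigma(\Delta_r)\}-\E_N\{h\sigma(\Delta_r)\}\big|,
\end{equation}
where $v$ and $\delta$ are specified in Section~\ref{sec:theory}.

For $k\in\{0,1,3\}$ and $l\in\{0,1,2,3\}$, let $\hat\pi_{k,l}$ be the output of Algorithm~\ref{alg:tdb} with $\hat L_k(r)=\E_N\Lambda(\Delta_r)-\hat T_k(\Delta_r)$ in Step~1 and $\hat T_l$ in Step~3. For $\hat T_3$ we take $\mathcal H=\{\Delta_r:r\in\cR\}$ in Step~1 and $\mathcal H=\{\hat h\}$ in Step~3. Thus TDB-DPO is $\hat\pi_{1,1}$.

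\section{Theoretical Properties}\label{sec:theory}

\subsection{Theoretical Results for TDB-DPO}

Throughout, $2\le n\le N$, $1\le v\le N$, $\beta,\nu\in(0,1]$, $b\in[0,\nu]$ and $e\in[0,1]$. The $\varepsilon_i$ are independent Rademacher signs.

\begin{assumption}[Realizability]\label{as:real}
The BT model holds with $r^*\in\cR$, and $|\Delta_r|\le B$ for all $r\in\cR$.
\end{assumption}

\begin{assumption}[Coverage and weights]\label{as:cov}
We have $\pref\ge\epsilon$, $\pA\ge\epsilon\pref$, $\pA\ll\pH$, and $\EH(w^\delta+\hat w^\delta)\le M$ for some $\delta>2$.
\end{assumption}

\begin{assumption}[Complexity]\label{as:comp}
We use one of two conditions.

\noindent(a) Over the AI and human samples, respectively,
\begin{align*}
\E\sup_{r\in\cR}\Big|\sum_{i=1}^N\varepsilon_i(\ell_r-\ell_{r^*})(U_i,\hat Z_i)\Big|&\le C_0\sqrt{vN},\\
\E\sup_{r\in\cR}\Big|\sum_{i=1}^n\varepsilon_i\hat w(U_i)(Z_i-\hat Z_i)\Delta_{r-r^*}(U_i)\Big|&\le C_0\sqrt{v\nu n}.
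\end{align*}
(b) For all $m\le N$ and all $u_1,\dots,u_m$, $\ \E\sup_{r,r'\in\cR}|\sum_{i=1}^m\varepsilon_i\Delta_{r-r'}(u_i)|\le\sqrt{vm}$.
\end{assumption}

\begin{assumption}[Judge and weight accuracy]\label{as:judge}
We have $\mathbb P(Z\ne\hat Z\mid U)\le\nu$, $|\tilde g-g|\le b$, and $\EH(\hat w-w)^2\le e^2$.
\end{assumption}

Assumptions~\ref{as:real}, \ref{as:cov}, \ref{as:comp}(a) and \ref{as:judge} with $b=\nu$ are the conditions of \eqref{eq:old}, because $|\tilde g-g|\le\mathbb P(Z\ne\hat Z\mid U)$. We track $b$ separately because a judge that is conditionally independent of the human has $\nu\ge\sigma(-B)$, however small its bias. The upper bounds with $e=1$ hold for any $\hat w$ allowed by Assumption~\ref{as:cov}, since its $L^2$ error is at most $2M^{1/\delta}$. Condition (b) implies (a); see Appendix~\ref{app:rad}. \citet[Appendix A.3]{xia2026} verify (b) for norm-constrained deep networks and attention heads.

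Positive constants $c,C$ depend only on $(B,\epsilon,\delta,M,C_0)$. In the lower bounds we take $B\ge2$, $\epsilon\le1/2$ and $M\ge3$. Put
\[
\mu=\sqrt{\frac vN}+\sqrt{\frac{v\nu}n},\qquad \Phi_\beta(t)=\min\Big\{t,\frac{t^2}\beta\Big\}.
\]

\begin{theorem}[Suboptimality gap for TDB-DPO]\label{thm:tdb}
Under Assumptions~\ref{as:real}, \ref{as:cov}, \ref{as:comp}(a) and \ref{as:judge},
\[
\E\Gap(\hat\pi_{1,1})\le C\Big[\min\Big\{\frac\mu\beta,\sqrt\mu\Big\}+be\Big],\qquad
\E\Reg(\hat\pi_{1,1})\le C\,\Phi_\beta(\sqrt\mu+be).
\]
\end{theorem}

For fixed $\epsilon$, the bound \eqref{eq:old} is of order $(\sqrt\mu+\sqrt\nu e)/\beta$. Theorem~\ref{thm:tdb} replaces $\sqrt\mu$ by $\mu$. It therefore gives every class satisfying the global condition the rate that \citet{xia2026} obtain under local conditions. The algorithm needs none of $v,\nu,b,e$. The change from $\sqrt\nu e$ to $\nu e$ is already implicit in their proof; the improvements in the sample sizes and in $\beta$ are new.

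The condition $\pref\ge\epsilon$ limits the number of responses to $1/\epsilon$. For fixed $\beta$ it is unnecessary.

\begin{corollary}[Infinite response spaces]\label{cor:infinite}
Let the response space be countable, and replace $\pref\ge\epsilon$ by $\pref>0$ in the conditions of Theorem~\ref{thm:tdb}. Then $\E\Gap(\hat\pi_{1,1})\le C_\beta(\mu+be)$, where $C_\beta$ also depends on $\beta$.
\end{corollary}

No sharper analysis of DB-DPO could give Theorem~\ref{thm:tdb}.

\begin{theorem}[Sharp rate for DB-DPO]\label{thm:db}
Under the conditions of Theorem~\ref{thm:tdb}, $\E\Gap(\hat\pi_{\mathrm{DB}})\le C(\sqrt\mu+be)$. Conversely, if $v\le n\nu^3$, there is a problem satisfying Assumptions~\ref{as:real}, \ref{as:cov}, \ref{as:comp}(b) and \ref{as:judge}, with convex $\cR$ and $b=e=0$, in which
\[
\mathbb P\{\Gap(\hat\pi_{\mathrm{DB}})\ge c\sqrt\mu\}\ge c.
\]
\end{theorem}

The condition $v\le n\nu^3$ says that the human-sample term in \eqref{eq:old} is at most $\nu$, the largest bias it is meant to correct.

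\subsection{Minimax Rates}

A \emph{design} consists of the prompt and response spaces together with $(\cR,\pref,\pA,\hat w)$. It is known to the learner. Define
\[
\mathfrak M=\sup_{\text{designs}}\ \inf_{\hat\pi}\ \sup_{P}\ \E_P\Gap(\hat\pi).
\]
The suprema are over designs and data laws satisfying Assumptions~\ref{as:real}, \ref{as:cov}, \ref{as:comp}(b) and \ref{as:judge}. The infimum is over all data-dependent policies, inside or outside $\Pi$. Let
\begin{align}
\rho&=\Big(\frac vN\Big)^{1/4}+\min\bigg\{b,\ \Big(\frac{v\nu}n\Big)^{1/4}+be,\ \Big(\frac vn\Big)^{1/4}\bigg\},\label{eq:rho}\\
\lambda&=\min\bigg\{b,\ \sqrt{\frac\nu n}+be,\ \frac1{\sqrt n}+e\rho,\ \sqrt{\frac vn}\bigg\}.\label{eq:lambda}
\end{align}
Denote the three candidates for $\rho$, each including $(v/N)^{1/4}$, by $\rho_0,\rho_1,\rho_3$. Denote the four candidates for $\lambda$ by $\lambda_0,\dots,\lambda_3$.

\begin{theorem}[Minimax suboptimality gap]\label{thm:minimax}
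We have
\[
c\{\Phi_\beta(\rho)+\lambda\}\le\mathfrak M\le C\{\Phi_\beta(\rho)+\lambda\}.
\]
If $\rho_k=\rho$ and $\lambda_l=\lambda$, then $\hat\pi_{k,l}$ attains the upper bound for $\E(\Gap+\Reg)$.
\end{theorem}

The quantity $\rho$ is the error in learning the whole reward, and $\lambda$ is the error in learning the one component to which the gap is sensitive. Four consequences follow.

First, $\lambda\le\rho$, so $\mathfrak M\asymp\rho$ when $\beta\le\rho$. Fourth-root rates are unavoidable under such weak regularization. For every $\beta$, TDB-DPO is optimal whenever $(v\nu/n)^{1/4}\le b$ and $be\le n^{-1/2}$.

Second, the need for human labels has a sharp transition. Take $\beta=1$, $e=0$ and $N$ large. A gap $\tau\gg b$ needs no human labels. For $b^2\ll\tau\ll b$, order $\nu/\tau^2$ labels are necessary and sufficient, whatever the complexity of the model. For $\tau\ll b^2$ the requirement is $v\nu/\tau^2$. In the middle range it is optimal to train on AI labels alone and to use the human labels only for $\hat t$.

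Third, a poor density ratio creates no error floor. For $\beta=e=1$ the rate is $\sqrt{v/N}+\min\{b,\sqrt{v/n}\}$, whereas \eqref{eq:old} stays at order $\sqrt\nu$ or above.

Fourth, the fitted reward can be a better control variate than the judge. Take $\beta=1$, $N=n^2$, $v=n^{1/2}$, $b=\nu=n^{-1/16}$ and $e=n^{-1/8}$. Then \eqref{eq:old} gives $n^{-9/64}$, the product $be$ is $n^{-12/64}$, and balancing gives $n^{-16/64}$. The minimax rate is $n^{-17/64}$ and is attained by $\hat\pi_{1,2}$.

The choice of $(k,l)$ depends on $e$, which is rarely known. At a fixed confidence level, not knowing it costs only a constant.

\begin{corollary}[Unknown density-ratio error]\label{cor:adapt}
For each $\alpha\in(0,1)$ there is a policy estimator $\hat\pi$, not depending on $e$, such that under Assumptions~\ref{as:real}, \ref{as:cov}, \ref{as:comp}(b) and \ref{as:judge}, $\Gap(\hat\pi)\le C_\alpha\{\Phi_\beta(\rho)+\lambda\}$ with probability at least $1-\alpha$.
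\end{corollary}

Finally, \citet{xia2026} also estimate the probability $P(\pi)=\E g(X,Y,Y')$ that $Y\sim\pi(\cdot\mid X)$ is preferred to $Y'\sim\pref(\cdot\mid X)$.

\begin{corollary}[Fixed-policy evaluation]\label{cor:eval}
Include a fixed policy $\pi$ in the design, and replace $\Gap$ in the definition of $\mathfrak M$ by the absolute error in estimating $P(\pi)$. The resulting minimax risk is of order $N^{-1/2}+\lambda$.
\end{corollary}

Their estimator of $P(\pi)$ uses evaluator probabilities, assumes no reward model, and has a product remainder. Corollary~\ref{cor:eval} concerns binary labels under the BT model, and shows how far a reward model can reduce such a remainder.

\section{Conclusion}\label{sec:conclusion}

We determined the minimax suboptimality gap for alignment from biased AI labels and paired human labels. DB-DPO can miss this rate by a square root, and one scalar update repairs the loss when the density ratio is accurate and the bias is large enough to be worth correcting. Other corrections are needed in the remaining regimes.

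Our constants are not claimed to be sharp in the coverage constant or the reward bound. The lower bound is for the hardest class of a given complexity, so particular classes can be easier. We assume exact optimization and report no experiments. Adaptation to an unknown judge bias and efficient computation of the balancing weights for neural classes are left open.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Theoretical Proofs}

\subsection{Proofs of the Upper Bounds}

\paragraph{Norms and conventions.}
Write $\|f\|^2=\EA f^2$ and $D=\|\Delta_{r^*-\hat r}\|$. Suprema and minimizers are assumed measurable. If the minimum in Step~1 is not attained, a point within $1/N$ of the infimum gives the same bounds. Assumption~\ref{as:cov} gives $\pA\ge\epsilon^2$, hence $w\ge\epsilon^4$ and
\begin{equation}\label{eq:norms}
\EH f^2\le\epsilon^{-4}\|f\|^2 .
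\end{equation}
For a function $u(x,y)$ let $\osc(u)=\max_yu-\min_yu$ at a given prompt. Keeping only the two extreme responses in the variance gives
\begin{equation}\label{eq:osc}
\EA(\Delta_u^2\mid X)=2\Var_{\pA}(u)\ge\epsilon^2\osc(u)^2 .
\end{equation}
We also use $\E\Phi_\beta(D)\le\min\{\E D,\E D^2/\beta\}\le\Phi_\beta\{(\E D^2)^{1/2}\}$ and $\Phi_\beta(Ct)\le C^2\Phi_\beta(t)$ for $C\ge1$.

We begin with an expansion of the gap that is uniform in $\beta$.

\begin{lemma}\label{lem:expand}
For bounded rewards $r$ and $s$, we have $|\Delta_{\psi_r}|\le C$ and
\begin{gather}
\Gap(\pi_s)\le C\|\Delta_{r^*-s}\|,\qquad \Reg(\pi_s)\le C\,\Phi_\beta(\|\Delta_{r^*-s}\|),\label{eq:lip}\\
\Big|J(\pi^*)-J(\pi_s)-\tfrac12\EA(\Delta_{\psi_r}\Delta_{r^*-s})\Big|\le\frac C\beta\big(\|\Delta_{r^*-r}\|^2+\|\Delta_{s-r}\|^2\big).\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}
Fix a prompt. For a vector $z$ indexed by responses, let $p_z\propto\pref\exp(z)$, with expectation $\E_z$, and let
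\[
\kappa(z)=\KL(p_z\|\pref)=\E_zz-\log\sum_y\pref(y)\exp\{z(y)\}.
\]
Since $\kappa\ge0$ and $\pref\ge\epsilon$, we have $\E_zz\ge\max z+\log\epsilon$. Therefore, for every $z$,
\begin{equation}\label{eq:mad}
\E_z|z-\E_zz|=2\E_z(z-\E_zz)_+\le2\log(1/\epsilon).
\end{equation}
At $z=r/\beta$ we have $\psi_r=(p_z/\pA)(z-\E_zz)$, so \eqref{eq:mad} bounds $\psi_r$. Differentiation in a direction $u$ gives
\[
\kappa'(z)[u]=\Cov_z(z,u),\qquad
\kappa''(z)[u,u]=\Var_z(u)+\E_z\{(z-\E_zz)(u-\E_zu)^2\}.
\]
By \eqref{eq:mad}, these are at most $C\osc(u)$ and $C\osc(u)^2$ in absolute value. Hoeffding's lemma gives
\[
\KL(p_z\|p_{z+u})=\log\E_z\exp(u-\E_zu)\le\min\{\osc(u),\osc(u)^2/8\}.
\]
Expanding the definition of $\KL(\pi_s\|\pi^*)$ yields the identity
\begin{equation}\label{eq:identity}
J(\pi^*)-J(\pi_s)=\Reg(\pi_s)+\beta\,\E_X\{\kappa(r^*/\beta)-\kappa(s/\beta)\}.
\end{equation}
These bounds and \eqref{eq:osc} prove \eqref{eq:lip}.

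For \eqref{eq:taylor}, expand both values of $\kappa$ in \eqref{eq:identity} about $z=r/\beta$. Since $\psi_r$ has mean zero under $\pA$, the linear term is
\[
\Cov_z(z,r^*-s)=\Cov_{\pA}(\psi_r,r^*-s)=\tfrac12\EA(\Delta_{\psi_r}\Delta_{r^*-s}\mid X).
\]
By \eqref{eq:osc}, the two Taylor remainders and $\Reg(\pi_s)$ are bounded by the right side of \eqref{eq:taylor}.
\end{proof}

The next lemma is a deterministic statement about the targeting step. Put
\[
S=\|A\|^2,\qquad \theta=\EA(A\Delta_{r^*-\hat r}),\qquad \xi_0=|(\E_N-\EA)(\hat h\hat g)|+|\hat S-S|.
\]
Given the first fold, $A$ and $\hat h$ are fixed and bounded by $C$. Hence $\E\xi_0\le CN^{-1/2}$.

\begin{lemma}\label{lem:target}
Run Steps 2--5 of Algorithm~\ref{alg:tdb} with any $\hat r\in\cR$ and any number $\hat T$ in place of $\hat T_1(\hat h)$. The output satisfies
\[
\Gap(\pi_s)+\Reg(\pi_s)\le C\{\Phi_\beta(D)+|\hat T-T(\hat h)|+\xi_0\}.
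\]
\end{lemma}

\begin{proof}
Taylor's theorem gives $|g-\hat g-\hat g(1-\hat g)\Delta_{r^*-\hat r}|\le\Delta_{r^*-\hat r}^2$. Multiplying by $\hat h$ and integrating,
\begin{equation}\label{eq:theta}
|\hat\theta-\theta-\{\hat T-T(\hat h)\}|\le\xi_0+CD^2 .
\end{equation}
Either $\hat t\hat S=\hat\theta$, or $|\hat\theta|>\beta\hat S$ and $\hat t=\beta\operatorname{sign}(\hat\theta)$. In both cases
\begin{equation}\label{eq:kkt}
|\hat\theta-\hat t\hat S|=(|\hat\theta|-\beta\hat S)_+,\qquad \hat t^2S\le\hat t\hat\theta+\beta^2|\hat S-S|.
\end{equation}
Let $\xi=|\hat\theta-\theta|+\beta|\hat S-S|$. Since $|\theta|\le D\sqrt S$, the first relation gives
\[
|\theta-\hat tS|\le2\xi+(D\sqrt S-\beta S)_+\le2\xi+D^2/(4\beta).
\]
The second gives $\hat t^2S\le|\hat t|\sqrt S\,D+\beta\xi$, and hence $\hat t^2S\le D^2+2\beta\xi$.

Apply \eqref{eq:taylor} with $r=\hat r$. Its linear term is $(\theta-\hat tS)/2$, and $\|\Delta_{s-\hat r}\|^2=\hat t^2S$. Together with \eqref{eq:lip}, this gives
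\begin{equation}\label{eq:quadratic}
\Gap(\pi_s)+\Reg(\pi_s)\le C(D^2/\beta+\xi).
\end{equation}
If $D\le\beta$, the lemma follows from \eqref{eq:theta} and $\beta\le1$. If $D>\beta$, then $\|\Delta_{r^*-s}\|\le D+\beta\sqrt S\le CD$, and the lemma follows from \eqref{eq:lip}.
\end{proof}

We now bound the two statistical errors in Lemma~\ref{lem:target}.

\begin{lemma}\label{lem:stat}
Suppose the conditions of Theorem~\ref{thm:tdb} hold, together with Assumption~\ref{as:comp}(b) whenever $\hat T_3$ is used.

\noindent(i) A minimizer of $\hat L_k$ satisfies $\E D^2\le C\rho_k^2$ for $k\in\{0,1,3\}$.

\noindent(ii) Let $|h|\le C$ depend only on the first fold. Conditionally on that fold, $\E|\hat T_l(h)-T(h)|$ is at most $C(N^{-1/2}+\lambda_l)$ for $l\in\{0,1,3\}$, and at most $C(n^{-1/2}+eD)$ for $l=2$.
\end{lemma}

\begin{proof}
For fixed $h$, a change of measure shows that the biases of $\hat T_0(h)$, $\hat T_1(h)$ and $\hat T_2(h)$ are
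\begin{equation}\label{eq:bias}
\EA\{(\tilde g-g)h\},\qquad \EH\{(\hat w-w)(g-\tilde g)h\},\qquad \EH\{(\hat w-w)(g-\hat g)h\}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:norms}, their absolute values are at most $b\|h\|$, $Cbe\|h\|$ and $CeD\sup|h|$. For bounded $h$ the variances are at most $C/N$, $C(1/N+\nu/n)$ and $C/n$, because $\EH\hat w^2\le C$ and $\EH\{\hat w^2(Z-\hat Z)^2\}\le C\nu$. This proves (ii) for $l\le2$. The case $l=3$ is Lemma~\ref{lem:balance} in Appendix~\ref{app:rad}.

For (i), we have $\Lambda'=\sigma$ and $\Lambda''\ge\sigma'(B)$ on $[-B,B]$. Hence $L(r)-L(r^*)\ge c\|\Delta_{r-r^*}\|^2$.

For $k=0,1$, let $G_k$ be the supremum over $r$ of the absolute deviation of $\hat L_k(r)-\hat L_k(r^*)$ from its mean. By Jensen's inequality, deleting summands does not increase the expectations in Assumption~\ref{as:comp}(a). Each fold holds at least a third of its sample, so symmetrization gives $\E G_0\le C\sqrt{v/N}$ and $\E G_1\le C\mu$. By \eqref{eq:bias}, the inequality $\hat L_k(\hat r)\le\hat L_k(r^*)$ implies
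\begin{equation}\label{eq:basic}
cD^2\le G_0+bD\quad(k=0),\qquad cD^2\le G_1+CbeD\quad(k=1).
\end{equation}
Solving these inequalities proves (i) for $k=0,1$.

Finally let $G_3=\sup_r|\hat L_3(r)-\hat L_3(r^*)-L(r)+L(r^*)|$. Lemma~\ref{lem:balance}, and symmetrization for the class $\{\Lambda(\Delta_r)\}$, give $\E G_3\le C\sqrt{v/n}$. The minimizer of $\hat L_3$ satisfies $cD^2\le G_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tdb}]
Lemmas~\ref{lem:target} and \ref{lem:stat} give
\[
\E\Gap(\hat\pi_{1,1})\le C\big\{\Phi_\beta(\sqrt\mu+be)+N^{-1/2}+\sqrt{\nu/n}+be\big\}.
\]
We have $\Phi_\beta(\sqrt\mu+be)\le4\Phi_\beta(\sqrt\mu)+4be$ and $N^{-1/2}+\sqrt{\nu/n}\le\min(2,\mu)\le2\Phi_\beta(\sqrt\mu)$. This proves the first bound.

The conditional bias of $\hat T_1(\hat h)$ is at most $Cbe\|\hat h\|\le Cbe\sqrt S$. Let $\xi_1$ be its absolute deviation from its conditional mean, so that $\E\xi_1\le C\mu$. By \eqref{eq:theta} and \eqref{eq:kkt},
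\[
\hat t^2S\le|\hat t|\sqrt S\,(D+Cbe)+C(\xi_0+\xi_1+D^2).
\]
Thus $\E(\hat t^2S)\le C(\mu+b^2e^2)$. The same bound holds for $\E\|\Delta_{r^*-s}\|^2$, and \eqref{eq:lip} gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
In this proof constants may depend on $\beta$. We have $\pi_{\hat r}\le\exp(B/\beta)\pref\le C\pA$, so $\psi_{\hat r}$ is bounded. On the segments joining $\hat r/\beta$, $r^*/\beta$ and $s/\beta$, every $z$ therefore has bounded oscillation. Hence $p_z\le C\pA$ and $|z-\E_zz|\le C$ there. It follows that $\Var_z(u)$ and $|\kappa''(z)[u,u]|$ are at most $C\Var_{\pA}(u)$. The same holds for $\KL(p_z\|p_{z+u})=\int_0^1(1-t)\Var_{z+tu}(u)\,dt$ along these segments. Thus \eqref{eq:taylor} and \eqref{eq:quadratic} remain valid.

For bounded $h$, the second bias in \eqref{eq:bias} is at most $Cbe$, without using \eqref{eq:norms}. Consequently $cD^2\le G_1+Cbe$ and $\E\xi\le C(\mu+be+\E D^2)$. Substitute these bounds in \eqref{eq:quadratic}.
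\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:db} and \ref{thm:minimax}]
Lemma~\ref{lem:stat}(i) also holds on the full samples. With \eqref{eq:lip}, it gives the bound for DB-DPO. For $\hat\pi_{k,l}$, Lemma~\ref{lem:stat} gives $\E D^2\le C\rho^2$ and $\E|\hat T_l(\hat h)-T(\hat h)|\le C(N^{-1/2}+\lambda)$. Apply Lemma~\ref{lem:target} and note that $N^{-1/2}\le\Phi_\beta(N^{-1/4})\le\Phi_\beta(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $\Gamma$ be a large multiple of $1/\alpha$. Each event below has probability at least $1-C/\Gamma$ by Markov's inequality, and we work on their intersection.

\emph{First fold.} If $b\le(v\nu/n)^{1/4}$, then $\rho=\rho_0$ and we minimize $\hat L_0$. Otherwise $\rho_1\le2\rho_0$, so $\min(\rho_1,\rho_3)\le2\rho$. In that case minimize $\hat L_1$ over
\[
\{r\in\cR:\hat L_3(r)\le\inf\hat L_3+\Gamma\sqrt{v/n}\}.
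\]
When $G_3\le\Gamma\sqrt{v/n}$, this set contains $r^*$, and all its elements satisfy $L(r)-L(r^*)\le2\Gamma\sqrt{v/n}$. Thus \eqref{eq:basic} applies, and also $D\le C_\alpha\rho_3$. When $G_0\le\Gamma\sqrt{v/N}$ and $G_1\le\Gamma\mu$, we obtain $D\le C_\alpha\rho$ in both cases.

\emph{Second fold.} We omit the argument $\hat h$. By the proof of Lemma~\ref{lem:stat}, we may assume
\begin{gather*}
|\hat T_l-T|\le\Gamma(N^{-1/2}+\lambda_l)\quad(l=0,1),\qquad |\hat T_2-T|\le\Gamma n^{-1/2}+CeD,\\
|\hat T_3-T|\le\Gamma\lambda_3,\qquad \xi_0\le\Gamma N^{-1/2}.
\end{gather*}
If $b\le\sqrt{\nu/n}$, then $\lambda=\lambda_0$ and we use $\hat T_0$. Otherwise $\lambda_1\le2\lambda_0$, and we start from $\hat T_1$.

If $b\le(v/N)^{1/4}$, then $\lambda_1\le\lambda_2$ and we leave $\hat T_1$ unchanged. If not, then $\rho\le2b$, and we project $\hat T_1$ onto the interval $\hat T_2\pm\Gamma n^{-1/2}$. This interval contains a point within $CeD\le C_\alpha be$ of $T$. The error after projection is therefore at most
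\[
\min\{|\hat T_1-T|+2CeD,\ 2\Gamma n^{-1/2}+CeD\}\le C_\alpha\{N^{-1/2}+\min(\lambda_1,\lambda_2)\}.
\]
In either case, finish by projecting onto the interval $\hat T_3\pm\Gamma\lambda_3$, which contains $T$. The final error is at most $C_\alpha(N^{-1/2}+\lambda)$. No step uses $e$, and Lemma~\ref{lem:target} completes the proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\paragraph{Two-response problems.}
Let the responses be $0$ and $1$, with uniform $\pref$ and $\hat w\equiv1$. Identify a reward with $\Delta(x)=r(x,1)-r(x,0)$. If $\Delta$ is the true reward, then
\begin{equation}\label{eq:binary}
\Gap(\pi)=\big|\E_X\big[\Delta(X)\{\sigma(\Delta(X)/\beta)-\pi(1\mid X)\}\big]\big|.
\end{equation}
Call a pair \emph{informative} if its responses differ. On other pairs let $Z=\hat Z$ be a fair coin. On informative pairs we recode both labels as indicators that response $1$ wins, and $g,\tilde g$ refer to the recoded labels.

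For $g,m\in[1/4,3/4]$ with $|g-m|\le\nu/8$, let $Q(g,m)$ be the law of $(Z,\hat Z)$ that gives the outcomes $(1,0),(0,1),(1,1),(0,0)$ the probabilities
\[
\frac\nu8+\frac{g-m}2,\qquad \frac\nu8-\frac{g-m}2,\qquad \frac{g+m}2-\frac\nu8,\qquad 1-\frac{g+m}2-\frac\nu8 .
\]
This law is affine in $(g,m)$, has means $(g,m)$, and has disagreement probability $\nu/4$. The first two probabilities are at least $\nu/16$, and the last two are at least $1/8$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:db}]
Let $\varrho=\max\{(v/N)^{1/4},(v\nu/n)^{1/4}\}$, so that $\varrho\le1$ and $\varrho\asymp\sqrt\mu$. Put $K=\lceil v/\varrho^2\rceil$. The conditions $v\le N$ and $v\le n\nu^3$ give $K\le2\min(N,n\nu)$. Let $X$ be uniform on $\{1,\dots,K\}$, and let $\pA=\pH$ be uniform.

For a small constant $c_1$, set $a=c_1\varrho$ and $\Delta_0=\max(\beta,a)$. Let $\cR$ consist of all $\Delta$ with values in $[\Delta_0-a,\Delta_0]$. Grouping observations by prompt shows that the average in Assumption~\ref{as:comp}(b) is at most $a\sqrt{Km}\le\sqrt{vm}$. The true reward is $\Delta\equiv\Delta_0$, and the label law is $Q(g_0,g_0)$ with $g_0=\sigma(\Delta_0)$.

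The DB-DPO criterion separates over prompts. Let $N_x$ be the number of informative AI pairs with prompt $x$. The derivative with respect to $\Delta(x)$ is
\[
W_x+\frac{N_x}N\{\sigma(\Delta(x))-g_0\}\ge W_x-\frac{aN_x}{4N},\qquad
W_x=\frac1N\sum(g_0-\hat Z_i)+\frac1n\sum(\hat Z_i-Z_i),
\]
where the sums run over the informative AI and human pairs with prompt $x$. The variable $W_x$ is a sum of $N+n$ independent centered terms, with
\[
\E W_x^2\asymp\frac1K\Big(\frac1N+\frac\nu n\Big)\asymp\frac{\varrho^2}{K^2},\qquad
\E W_x^4\le3(\E W_x^2)^2+\frac1{KN^3}+\frac\nu{Kn^3}\le C(\E W_x^2)^2 .
\]
H\"older's inequality gives $2\E(W_x)_+=\E|W_x|\ge c\varrho/K$. The Paley--Zygmund inequality then gives $\mathbb P(W_x\ge c_2\varrho/K)\ge c_2$ for an absolute constant $c_2>0$.

Since $\E N_x=N/(2K)$, Markov's inequality gives $\mathbb P\{aN_x/(4N)\ge c_2\varrho/K\}\le c_2/2$ for small $c_1$. So with probability at least $c_2/2$ the derivative is positive throughout, and the fitted value at $x$ is $\Delta_0-a$.

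Every prompt contributes a nonnegative amount to \eqref{eq:binary}. A prompt fitted at $\Delta_0-a$ contributes $K^{-1}\Delta_0[\sigma(\Delta_0/\beta)-\sigma\{(\Delta_0-a)/\beta\}]\ge ca/K$, both when $a\le\beta$ and when $a>\beta$. Hence $\E\Gap\ge ca$. Also $\Gap\le Ca$ surely, by \eqref{eq:lip}. The two bounds give the claim.
\end{proof}

The minimax lower bound hides perturbations in one of many prompt coordinates. We use the following second-moment calculation.

\begin{lemma}\label{lem:hide}
Let $(W_i,O_i)$ be finitely many independent observations, with $W_i$ uniform on $\{\pm1\}^K$. Under $P_j$, let $O_i$ have conditional law $F_{i,W_{ij}}$ given $W_i$. Under $\bar P$, let it have law $\bar F_i=(F_{i,1}+F_{i,-1})/2$, independently of $W_i$. If $I\ge\sum_i\min\{1,\chi^2(F_{i,1}\|F_{i,-1})\}$, then
\[
\mathrm{TV}\Big(\frac1K\sum_jP_j,\bar P\Big)\le\frac12\sqrt{\frac{\exp(I)}K},\qquad
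\frac1K\sum_j\E_{P_j}|\hat p_j|\le\sqrt{\frac{\exp(I)}K}
\]
for any statistics with $\sum_j\hat p_j^2\le1$.
\end{lemma}

\begin{proof}
The likelihood ratio of $P_j$ to $\bar P$ is $R_j=\prod_i\{1+W_{ij}\varphi_i(O_i)\}$, where $\varphi_i=dF_{i,1}/d\bar F_i-1$. We have $\bar\E\varphi_i^2\le\min\{1,\chi^2(F_{i,1}\|F_{i,-1})\}$. Hence $\bar\E R_j^2\le\exp(I)$, and $\bar\E R_jR_{j'}=1$ for $j\ne j'$. The variance of $K^{-1}\sum_jR_j$ is thus at most $\exp(I)/K$, which gives the first claim. The second follows from $\bar\E\sum_jR_j|\hat p_j|\le(\sum_j\bar\E R_j^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let $\pA(1\mid x)=1/4$, so that an AI pair is informative with probability $3/8$. Let the prompt $X=(V,V')$ be uniform on $\{\pm1\}^K\times\{\pm1\}^{K'}$. We choose a small constant $c_0\le1/300$, and then a small constant $c_1\le c_0^2$.

\medskip\noindent\textbf{Step 1: Making the judge look different in the two samples.}
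A \emph{state} is a vector $\omega=(\eta,g,m_H,m_A)$ with
\begin{equation}\label{eq:state}
|\eta|\le c_0e,\qquad g\in[0.26,0.74],\qquad |g-m_H|\le c_0b,\qquad |m_H-m_A|\le c_0^2be.
\end{equation}
Given a state and a sign $\zeta'$, define $p=\pH(1\mid x)<1/2$ and $\tilde g$ by
\[
2p(1-p)=\tfrac38(1+\eta)(1+c_0e\zeta'),\qquad \tilde g=m_A+\zeta'\,\frac{m_H-m_A}{c_0e},
\]
with $0/0=0$. Use the label law $Q(g,\tilde g)$. Then $|\tilde g-g|\le3c_0b\le b/8$ and $|w-1|\le Cc_0e$. Thus Assumptions~\ref{as:cov} and \ref{as:judge} hold for small $c_0$.

Let $H_\omega$ and $A_\omega$ be the laws of the responses and labels in a human and an AI observation when $\zeta'$ is an unobserved fair sign. Under $A_\omega$, the label of an informative pair has mean $m_A$. Under $H_\omega$, the pair is informative with probability $3(1+\eta)/8$. Given that event, $\zeta'$ has mean $c_0e$, so the labels have law $Q(g,m_H)$.

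The four pair probabilities under $H_\omega$ depend on the state only through $\eta$, are Lipschitz in $\eta$, and are bounded below. Using also the lower bounds on the probabilities in $Q$, for any two states we get
\begin{equation}\label{eq:chi}
\begin{split}
\chi^2(H_\omega\|H_{\omega'})&\le C\big[(\eta-\eta')^2+(g-g')^2+\{(g-m_H)-(g'-m_H')\}^2/\nu\big],\\
\chi^2(A_\omega\|A_{\omega'})&\le C(m_A-m_A')^2 .
\end{split}
\end{equation}

A \emph{family} is a pair of states $\omega(\zeta)$, $\zeta=\pm1$. For $j\le K$ and $j'\le K'$, let $P_{j,j'}$ be the law of the data when the state at prompt $(V,V')$ is $\omega(V_j)$ and $\zeta'=V'_{j'}$. Its reward $\Delta=\logit g(V_j)$ does not depend on $j'$. Let $P_j$ be the law in which $\zeta'$ is instead a fresh unobserved sign for each observation.

Lemma~\ref{lem:hide}, applied to $V'$ with $I=n+N$, shows that the average of $P_{j,j'}$ over $j'$ is within $o(1)$ of $P_j$ in total variation as $K'\to\infty$. The loss is bounded, and $\mathfrak M$ is a supremum over designs. It therefore suffices to prove lower bounds, free of $K'$, for risks under the laws $P_j$. The \emph{risk of a family} will mean the average of these risks over $j$, and its \emph{mixture} will mean $K^{-1}\sum_jP_j$.

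\medskip\noindent\textbf{Step 2: The reward class.}
Put
\[
\rho_a=(v/N)^{1/4},\qquad \rho_b=\min\{b,(v\nu/n)^{1/4}\},\qquad \rho_c=\min\{be,(v/n)^{1/4}\}.
\]
Their maximum $\bar\rho\le1$ satisfies $\bar\rho\le\rho\le3\bar\rho$. Set
\[
a=c_1\bar\rho,\qquad \eta=c_0\min\{e,\ be/\bar\rho,\ \sqrt{v/n}/\bar\rho\}.
\]
Let $(a_H,a_A)$ be $(a,a)$, $(0,0)$ or $(a,0)$ according as $\bar\rho$ equals $\rho_a$, $\rho_b$ or $\rho_c$, breaking ties arbitrarily. For $g_0\in[1/2,\sigma(1)]$, define the family
\[
\omega^\star(\zeta)=(\eta\zeta,\ g_0+a\zeta,\ g_0+a_H\zeta,\ g_0+a_A\zeta).
\]
It satisfies \eqref{eq:state} in each of the three cases. By \eqref{eq:chi}, the sum of the $\chi^2$ divergences between its two states over all observations is at most
\[
C\{Na_A^2+n\eta^2+na^2+n(a-a_H)^2/\nu\}\le C_1v/\bar\rho^2=:I,
\]
with $C_1$ absolute. Here we used $n\eta^2\le v/\bar\rho^2$ and, in the three cases respectively, $N\bar\rho^4\le v$, $n\bar\rho^4\le v\nu$ and $n\bar\rho^4\le v$. Take $K=\lceil4a^{-2}\exp(I)\rceil$, so that
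\begin{equation}\label{eq:K}
\sqrt{\exp(I)/K}\le a/2 .
\end{equation}
Define four shifts, each at most $a$:
\[
s_0=c_1N^{-1/2},\quad s_1=c_1\min\{b,\sqrt{\nu/n}\},\quad s_2=c_1\min\{be,n^{-1/2}\},\quad s_3=a\eta.
\]
Let $\cR$ consist of the $K$ rewards $\logit(g_0+aV_j)$, the constant $\logit g_0$, and the four constants $\logit(g_0+s_i)$. The slope of the logit on $[0.26,0.74]$ lies in $[4,6]$. So these rewards are bounded by $2$, and any two differ by at most $12a$. By the maximal inequality for finitely many sub-Gaussian variables, the average in Assumption~\ref{as:comp}(b) is at most
\[
Ca\sqrt{m\log(K+5)}\le C\sqrt{m\{c_1^2v+a^2\log(1/a)\}}\le\sqrt{vm}
\]
for small $c_1$. The design is therefore admissible.

For a learned policy $\hat\pi$, put $\hat p_0=\E_X\hat\pi(1\mid X)$ and $\hat p_j=\E_X\{V_j\hat\pi(1\mid X)\}$. Bessel's inequality gives $\sum_{j\ge1}\hat p_j^2\le1$. Under the family $\omega^\star$, Lemma~\ref{lem:hide} and \eqref{eq:K} give
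\begin{equation}\label{eq:bessel}
K^{-1}\sum_j\E_{P_j}|\hat p_j|\le a/2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The term $\Phi_\beta(\rho)$.}
Take $g_0=1/2$. Under $\omega^\star$ the reward is $\Delta=a'V_j$, with $a'=\logit(1/2+a)\ge4a$. By \eqref{eq:binary},
\[
\Gap(\hat\pi)=a'\,|\sigma(a'/\beta)-1/2-\hat p_j|.
\]
Concavity gives $\sigma(t)-1/2\ge0.23\min(t,1)$ for $t\ge0$. Also $a/2\le\min(4a/\beta,1)/8$. By \eqref{eq:bessel}, the risk is at least $0.4\,a\min(4a/\beta,1)$. Therefore
\begin{equation}\label{eq:lowerquad}
\mathfrak M\ge c\,\Phi_\beta(\rho).
\end{equation}

\medskip\noindent\textbf{Step 4: Four undetectable shifts.}
Take $g_0=\sigma(\beta)$. Compare the constant family $(0,g_0,g_0,g_0)$ with each of the constant families
\[
(0,g_0+s_0,g_0+s_0,g_0+s_0),\qquad (0,g_0+s_1,g_0,g_0),\qquad (0,g_0+s_2,g_0+s_2,g_0).
\]
All satisfy \eqref{eq:state}. In each comparison, \eqref{eq:chi} bounds the sum of the $\chi^2$ divergences over the observations by $Cc_1^2$. The total variation distance is thus at most $1/2$ for small $c_1$.

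For the shift $s_3$, compare $\omega^\star$ with
\[
\omega^\circ(\zeta)=(\eta\zeta,\ g_0+a\eta,\ g_0+a_H\eta,\ g_0).
\]
This family satisfies \eqref{eq:state} because $a\eta\le c_0c_1be$. Its $\chi^2$ sum is also at most $I$.

The two families give the same laws after averaging over $\zeta$. Indeed, their pair laws are identical, and the label of an informative AI pair has mean $g_0$ in both. Given an informative human pair, $\zeta$ has mean $\eta$, so the labels have law $Q(g_0+a\eta,g_0+a_H\eta)$ in both. By Lemma~\ref{lem:hide} and \eqref{eq:K}, the two mixtures are within $a/2\le1/2$ in total variation.

For each $s\in\{s_0,\dots,s_3\}$ we thus have two families whose mixtures are within $1/2$. In the first, $g$ equals $g_0$ or $g_0+aV_j$. In the second, $g\equiv g_0+s$. Moreover,
\begin{equation}\label{eq:shifts}
\lambda\le\min\{b,\sqrt{\nu/n}\}+\min\{be,n^{-1/2}\}+\min\{be,e\rho,\sqrt{v/n}\}\le C(s_1+s_2+s_3).
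\end{equation}
The first inequality holds because each choice of one entry from every minimum gives a sum that is at least one of $\lambda_0,\dots,\lambda_3$.

\medskip\noindent\textbf{Step 5: The term $\lambda$.}
Comparing \eqref{eq:rho} with \eqref{eq:lambda} and using $b\le1$ gives $\lambda\le\rho$. If $\rho>\beta$, then \eqref{eq:lowerquad} already proves the theorem. Assume $\rho\le\beta$, and put $\tau_s=\sigma\{\logit(g_0+s)/\beta\}$. For $0\le s\le a$ we have $\beta+4s\le\logit(g_0+s)\le2\beta$. Hence $\beta(\tau_s-\tau_0)\ge4\sigma'(2)s$.

When $g\equiv g_0+s$, including the case $s=0$, \eqref{eq:binary} gives $\Gap(\hat\pi)\ge\beta|\tau_s-\hat p_0|$.

When $g=g_0+aV_j$, write $\Delta=\beta+u_0+u_1V_j$, where $|u_0|\le Ca^2$ and $|u_1|\le6a$. The function $t\mapsto t\sigma(t/\beta)$ has first derivative bounded by $C$ and second derivative bounded by $C/\beta$. Hence $|\E_X\Delta\sigma(\Delta/\beta)-\beta\tau_0|\le Ca^2/\beta$, and
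\[
\Gap(\hat\pi)\ge\beta|\tau_0-\hat p_0|-Ca^2/\beta-6a|\hat p_j|.
\]
By \eqref{eq:bessel}, the last term contributes at most $3a^2$ to the risk.

For two laws within $1/2$ in total variation, $\E|\hat p_0-\tau_0|+\E'|\hat p_0-\tau_s|\ge(\tau_s-\tau_0)/2$. Applying this to the pairs of Step~4 gives
\[
2\mathfrak M\ge cs_i-C\rho^2/\beta,\qquad i=1,2,3.
\]
By \eqref{eq:lowerquad}, $\rho^2/\beta\le C\mathfrak M$. Thus $s_i\le C\mathfrak M$, and \eqref{eq:shifts} gives $\lambda\le C\mathfrak M$. Together with \eqref{eq:lowerquad}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eval}]
We have $P(\pi)=T(h)$ for
\[
h(U)=\frac{\pi(Y^{(1)}\mid X)\,\pref(Y^{(2)}\mid X)}{\pA(Y^{(1)}\mid X)\,\pA(Y^{(2)}\mid X)}\le\epsilon^{-3}.
\]
The upper bound follows from Lemma~\ref{lem:stat} with $\rho_k=\rho$ and $\lambda_l=\lambda$.

For the lower bound take $\pi(1\mid x)=1$, so that $P(\pi)=1/4+\E_Xg/2$. Estimators may be truncated to $[0,1]$, so the reduction in Step~1 applies. The two families in the $i$th comparison of Step~4 have values of $P(\pi)$ that differ by exactly $s_i/2$. The two-point inequality bounds the minimax risk below by $\max_is_i/8$. By \eqref{eq:shifts} and the definition of $s_0$, this is at least $c(N^{-1/2}+\lambda)$.
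\end{proof}

\subsection{Weighted Rademacher Bounds and Balancing}\label{app:rad}

Call a class $\mathcal F$ \emph{regular} if it is uniformly bounded by $C$ and $\E\sup_{f\in\mathcal F}|\sum_{i\le m}\varepsilon_if(u_i)|\le C\sqrt{vm}$ for all samples of size $m\le N$. A single bounded function forms a regular class. Under Assumptions~\ref{as:real} and \ref{as:comp}(b), so does $\{\Delta_r:r\in\cR\}$.

The contraction inequality \citep[Theorem 4.12]{ledoux1991} states that composing each coordinate with a $1$-Lipschitz map vanishing at zero at most doubles such an average. Lipschitz images of regular classes are therefore regular. So are sums, and so are products, because $4ff'=(f+f')^2-(f-f')^2$.

We use the layer-cake argument for multipliers, as in \citet[Appendix A.5]{xia2026}. For fixed $\gamma\in\mathbb R^m$, absorb the signs of the $\gamma_i$ into the $\varepsilon_i$ and write $|\gamma_i|=\int_0^\infty\mathbb I(|\gamma_i|>t)\,dt$. For regular $\mathcal F$ this gives
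\begin{equation}\label{eq:mult}
\E\sup_{f\in\mathcal F}\Big|\sum_{i\le m}\varepsilon_i\gamma_if(u_i)\Big|\le C\int_0^\infty\sqrt{v\,\#\{i:|\gamma_i|>t\}}\,dt\le C\sqrt{vm}\,|\gamma|_\delta,
\end{equation}
where $|\gamma|_\delta^\delta=m^{-1}\sum_i|\gamma_i|^\delta$. The last step uses $\#\{i:|\gamma_i|>t\}\le m\min\{1,(|\gamma|_\delta/t)^\delta\}$ and $\delta>2$.

For $\gamma_i=\hat w(U_i)(Z_i-\hat Z_i)$, the expected count is at most $n\nu\min(1,Mt^{-\delta})$. The first inequality in \eqref{eq:mult} and Jensen's inequality then give the second bound in Assumption~\ref{as:comp}(a). The first bound follows by contraction. Thus (b) implies (a) with a suitable $C_0$.

\begin{lemma}\label{lem:balance}
Under Assumptions~\ref{as:real}, \ref{as:cov} and \ref{as:comp}(b), for a fixed regular class $\mathcal H$,
\[
\E\sup_{h\in\mathcal H}|\hat T_3(h)-T(h)|\le C\sqrt{v/n}.
\]
\end{lemma}

\begin{proof}
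The class $\mathcal F=\{h\sigma(\Delta_r):h\in\mathcal H,\ r\in\cR\}$ is regular, and $\EH(wf)=\EA f$. Symmetrization and \eqref{eq:mult} give $\E\,\mathcal I(w)\le C\sqrt{v/n}$. Also $\E|w|_\delta\le M^{1/\delta}$. Comparing $\hat\gamma$ with the true weights in \eqref{eq:balance} yields
\begin{equation}\label{eq:compare}
\E\{\mathcal I(\hat\gamma)+\sqrt{v/n}\,|\hat\gamma|_\delta\}\le C\sqrt{v/n}.
\end{equation}
Since $hg\in\mathcal F$,
\[
|\hat T_3(h)-T(h)|\le|\E_n\{\hat\gamma h(Z-g)\}|+\mathcal I(\hat\gamma)+|(\E_N-\EA)(hg)|.
\]
The last term has expected supremum at most $C\sqrt{v/N}$. The weights $\hat\gamma$ depend on the comparisons and not on the labels. Given all comparisons, the $Z_i-g(U_i)$ are independent, centered and bounded by one. Conditional symmetrization and \eqref{eq:mult} bound the expected supremum of the first term by $C\sqrt{v/n}\,|\hat\gamma|_\delta$. The lemma now follows from \eqref{eq:compare}.
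\end{proof}

\end{document}
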